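\documentclass[10pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\title{Accelerating Stochastic Approximation for Lyapunov-Stable Systems:\\ The Optimal Exponents $4/3$ and $5/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many evaluations of an $L$-Lipschitz vector field are needed to find its equilibrium, when the flow has an unknown, possibly non-convex Lyapunov function of quadratic growth that decays at rate $\gamma$. Let $\kappa=L/\gamma$. Even with exact evaluations, stochastic approximation needs order $\kappa^2\log(1/\eps)$ of them to reach mean square error $\eps$. We show that randomization accelerates it, and we determine by how much. The optimal dimension-free complexity is $\Theta(\kappa^{4/3}\log(1/\eps))$ if the Lyapunov function is smooth. Without smoothness it is $\kappa^{5/3}\log(1/\eps)$, up to a power of $\log\kappa$. Both rates are attained by a randomized look-ahead step with a rare bias correction, whereas no deterministic algorithm improves on $\kappa^2$. We also determine the complexity for sub-exponentially stable systems and for every level of additive and multiplicative noise, up to constants in the smooth case and logarithms in the non-smooth case. The lower bounds cover all algorithms. They hold in polynomially large dimension, for large $\kappa$ and small $\eps$, once the growth constants allowed for the Lyapunov function exceed an absolute threshold.
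\end{abstract}

\section{Introduction}
The subject of this paper is the cost of finding the equilibrium $x^*$ of a stable nonlinear system
\begin{equation}\label{eq:ode}
\dot x=F(x),\qquad x\in\R^n,
\end{equation}
when $F$ can be evaluated, possibly with noise, at points of our choice. The field $F$ may be the closed-loop dynamics of a plant under a given feedback, or the mean update of a learning rule. The standard method is stochastic approximation (SA) \cite{RM,Borkar},
\begin{equation}\label{eq:sa}
x_{k+1}=x_k+\alpha_k\,(F(x_k)+w_k),
\end{equation}
which is the forward Euler scheme for \eqref{eq:ode} with noise $w_k$.

Nguyen and Maguluri \cite{NM} gave finite-sample bounds for \eqref{eq:sa} under a very general hypothesis: $F$ is $L$-Lipschitz, and some Lyapunov function $V$, which we normalize to have quadratic growth, satisfies
\begin{equation}\label{eq:lyap}
\ip{\nabla V(x)}{F(x)}\le-\gamma V(x)^c .
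\end{equation}
They distinguish four cases. The stability is exponential ($c=1$) or sub-exponential ($c>1$), and $V$ is smooth or non-smooth.

Take $c=1$ and put $\kappa=L/\gamma$. The flow halves $V$ in about $\kappa$ units of its natural time scale $1/L$. SA needs about $\kappa^2$ evaluations to do the same, even without noise, because its step size must be of order $\gamma/L^2$. For special systems there are well-known faster methods, such as momentum for gradients of strongly convex functions \cite{Nesterov} and the extragradient method for strongly monotone operators \cite{Korpelevich,Tseng}. These rely on much more than \eqref{eq:lyap}. We ask whether stability alone permits acceleration, and what the best possible rate is.

\subsection{Main contributions}
\textbf{Results}: We determine the dimension-free complexity of all four cases, measured by the expected number of evaluations needed for mean square error $\eps$. The noise has variance at most $L^2(A+B\norm{x-x^*}^2)$, and we write $\kappa_\eps=\kappa\eps^{1-c}$. The algorithm knows the constants of the problem but not $V$. The orders are as follows.
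\begin{enumerate}
\item Smooth, exponential: $(\kappa^{4/3}+B\kappa^2)\log(1/\eps)+A\kappa^2/\eps$.
\item Non-smooth, exponential: $(\kappa^{5/3}+B\kappa^3)\log(1/\eps)+A\kappa^3/\eps$.
\item Smooth, sub-exponential: $\kappa_\eps^{4/3}+(B+A/\eps)\kappa_\eps^2$.
\item Non-smooth, sub-exponential: $\kappa_\eps^{5/3}+(B+A/\eps)\kappa_\eps^3$.
\end{enumerate}
One recursion attains all four. The lower bounds hold for every randomized algorithm. They match up to constants in cases 1 and 3, and up to $\log^3\kappa_\eps$ in cases 2 and 4. They require polynomially large dimension, large $\kappa$, small $\eps$, and growth constants for $V$ above an absolute threshold.

The main finding is the pair of exponents $4/3$ and $5/3$, which govern the cost when the noise is small. Under the same conditions, deterministic algorithms with exact evaluations have exponent $2$ in all four cases. Stability alone therefore permits acceleration, but only through randomization.

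\textbf{Methodology}: Our recursion evaluates $F$ at a random look-ahead point. With small probability it recomputes that point accurately and adds a correction, which removes most of the bias at constant average cost.

The lower bounds are the harder part. An algorithm need not follow the flow. It can jump ahead, or locate the zero of $F$ by a topological search, and the hard field must still be stable from every initial point. We embed hard \emph{time-periodic} problems in autonomous, globally stable systems. Time is supplied by a Lipschitz ``clock'' whose unavoidable equilibrium is hidden at the end of a long random path.

\subsection{Relevant literature}
Finite-sample bounds for nonlinear SA are known for contractive operators \cite{CMSS}, for dissipative operators \cite{CZDCM}, and under \eqref{eq:lyap} \cite{NM}; see the survey \cite{CM}. These works analyze the recursion \eqref{eq:sa} and do not ask what other algorithms can achieve. For contracting vector fields, explicit and implicit Euler schemes are studied in \cite{BCDJ,CB}, where the $\kappa^2$ cost of the explicit scheme also appears. If $F=-\nabla V$ and $c=1$, then \eqref{eq:lyap} is the Polyak--{\L}ojasiewicz inequality, and the optimal exponent is $1$ \cite{YFL}. To our knowledge, neither an accelerated rate nor the optimal exponent was known for general Lyapunov functions.

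The random look-ahead step is the randomized Runge--Kutta scheme \cite{Stengle,KW,BGMP}. Its strong order $3/2$ is optimal for approximating a trajectory of a Lipschitz field on a fixed time interval \cite{HM,BGMP}. The same step has been used for sampling \cite{SL} and for variational inequalities \cite{RAMPAGE}. Our correction is a two-level form of randomized multilevel debiasing \cite{Giles,RG}. Lower bounds for approximating a trajectory say nothing about locating its limit, which is our problem.

Our hard instances borrow two classical devices: randomly signed bumps from numerical integration \cite{Bakhvalov}, and the hidden path of lower bounds for Brouwer fixed points \cite{HPV,Babichenko}. Stochastic oracles that reveal little per query are also the basis of \cite{ACDFSW}. Concerning the noise terms, the exponent $2c-1$ of $1/\eps$ in the smooth case agrees with known one-dimensional minimax rates \cite{YBR}. A cubic lower bound for a class of stochastic fixed-point iterations in normed spaces appears in \cite{BC}.

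\subsection{Paper organization}
Section \ref{sec:prelim} fixes the model. Section \ref{sec:main} gives the recursion and the theorems, and Section \ref{sec:outline} explains the ideas behind them. Section \ref{sec:conc} lists open questions. The Appendix contains the full proofs.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
Norms of vectors are Euclidean, and derivatives are measured in operator norm. We write $\phi_t$ for the flow of \eqref{eq:ode} and $\partial V$ for the Clarke generalized gradient \cite{Clarke}. The letter $C$ denotes a constant that may change from line to line and depends at most on the parameters $D$ and $c$ below. It never depends on the dimension. We set
\[
\kappa=L/\gamma,\qquad \kappa_\eps=\kappa\,\eps^{1-c},\qquad
\ell_\eps=\begin{cases}\log(1/\eps)&\text{if }c=1,\\ 1&\text{if }c>1.\end{cases}
\]

\subsection{System model and general assumptions}
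An algorithm chooses query points adaptively and then outputs an estimate of $x^*$. Throughout, $\kappa,D,c\ge1$, $A,B\ge0$ and $0<\eps\le1/2$.

\begin{assumption}[Noise]\label{as:noise}
A query at $x$ returns $\tilde F(x)=F(x)+w$. Conditionally on the past, $w$ has mean zero and $\E\norm w^2\le L^2(A+B\norm{x-x^*}^2)$.
\end{assumption}

\begin{assumption}[Lipschitz field]\label{as:lip}
$F:\R^n\to\R^n$ is $L$-Lipschitz, $F(x^*)=0$, and $\norm{x^*}\le1$.
\end{assumption}

\begin{assumption}[Stability]\label{as:lyap}
There is a locally Lipschitz $V$ such that, for all $x$ and all $g\in\partial V(x)$,
\[
D^{-1}\norm{x-x^*}^2\le V(x)\le D\norm{x-x^*}^2,\qquad \norm g\le D\norm{x-x^*},\qquad
\ip g{F(x)}\le-\gamma\min\{V(x),V(x)^c\}.
\]
\end{assumption}

In the smooth cases we add one more condition.

\begin{assumption}[Smoothness]\label{as:smooth}
$V$ is differentiable, and $V(x')\le V(x)+\ip{\nabla V(x)}{x'-x}+\frac D2\norm{x'-x}^2$ for all $x,x'$.
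\end{assumption}

Apart from normalization and the minimum in the drift, these are the hypotheses of \cite{NM}. A Lyapunov function with growth of order $a$ is reduced to ours by passing to $V^{2/a}$, which replaces $c$ by $a(c-1)/2+1$. For $c>1$, a Lipschitz field can satisfy \eqref{eq:lyap} only on a bounded set. The paper \cite{NM} handles this by projection, and we handle it by the minimum.

An algorithm is \emph{$\eps$-accurate} on a class of instances if its output $x_{\rm out}$ satisfies $\E\norm{x_{\rm out}-x^*}^2\le\eps$ on each of them. Its \emph{cost} is the supremum over the class of the expected number of queries. It may use $L,\gamma,c,D,A,B$. It has no access to $V$, whose minimizer is the point being sought. We set $p=2$ in the smooth cases and $p=1$ in the non-smooth cases.

\section{Main Results}\label{sec:main}
\subsection{The accelerated recursion}
Let $1/h$ be a positive integer, and put $\alpha=h/L$ and $M=h^{-2}$. One step from $x$ to $x^+$ is defined as follows. Every occurrence of $\tilde F$ is a fresh query.
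\begin{enumerate}
\item Draw $\eta$ uniformly from $[0,1]$. Set $\hat x=x+\eta\alpha\tilde F(x)$ and $x^+=x+\alpha\tilde F(\hat x)$.
\item With probability $1/M$, decided by a fresh coin, make a correction. Run $M$ steps of \eqref{eq:sa} from $x$ with step size $\eta\alpha/M$, call the result $\check x$, and add
$\alpha\sum_{j=1}^M\big(\tilde F(\check x)-\tilde F(\hat x)\big)$ to $x^+$.
\end{enumerate}
A step uses five queries on average.

We start at the origin and run phases $j=0,1,\dots$. Put $u_j=2^{-j}D$ and $\kappa_j=\kappa\min\{1,u_j\}^{1-c}$. Let $1/h_j$ be the least positive integer such that
\begin{equation}\label{eq:step}
h_j^3+h_j(B+A/u_j)\le(8C_1\kappa_j)^{-2/p},
\end{equation}
where $C_1=C_1(D)$ is the constant of Proposition \ref{prop:block}. Phase $j$ consists of $\lceil4\kappa_j\rceil/h_j$ steps with parameter $h_j$. We output the last iterate of the first phase for which $3Du_j\le\eps$.

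All lower bounds below are stated under the condition
\begin{equation}\label{eq:regime}
D\ge D_0,\qquad \kappa\ge\kappa_0,\qquad \eps\le\eps_0,
\end{equation}
where $D_0$ and $\eps_0$ are absolute constants and $\kappa_0$ depends only on $c$.

\subsection{Smooth exponentially and sub-exponentially stable systems}
\begin{theorem}\label{thm:smooth}
Consider the instances satisfying Assumptions \ref{as:noise}--\ref{as:smooth}, and let
\[
S_2=\ell_\eps\,\kappa_\eps^{4/3}+\Big(\ell_\eps B+\frac A\eps\Big)\kappa_\eps^2 .
\]
\begin{enumerate}
\item[(a)] In every dimension, the accelerated recursion with $p=2$ is $\eps$-accurate and has cost at most $CS_2$.
\item[(b)] Under \eqref{eq:regime}, there is a dimension $n\le CS_2^2$ in which every $\eps$-accurate randomized algorithm has cost at least $S_2/C$.
\end{enumerate}
\end{theorem}

\textbf{Discussion of step sizes}: For $c=1$ and exact evaluations, the step size is of order $\kappa^{-1/3}/L$, compared with $\kappa^{-1}/L$ for SA. As the noise grows, \eqref{eq:step} shrinks the step, and the second term of $S_2$ takes over.

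\subsection{Non-smooth exponentially and sub-exponentially stable systems}
\begin{theorem}\label{thm:nonsmooth}
Consider the instances satisfying Assumptions \ref{as:noise}--\ref{as:lyap}, and let
\[
S_1=\ell_\eps\,\kappa_\eps^{5/3}+\Big(\ell_\eps B+\frac A\eps\Big)\kappa_\eps^3 .
\]
\begin{enumerate}
\item[(a)] In every dimension, the accelerated recursion with $p=1$ is $\eps$-accurate and has cost at most $CS_1$.
\item[(b)] Under \eqref{eq:regime}, there is a dimension $n\le CS_1^2$ in which every $\eps$-accurate randomized algorithm has cost at least $S_1/(C\log^3\kappa_\eps)$.
\end{enumerate}
\end{theorem}

Thus the smoothness of $V$ changes the complexity polynomially, although the algorithm never sees $V$. As a by-product, for fixed $A>0$ the exponent of $1/\eps$ is $3c-2$. For $c>1$ this lies strictly between the smooth exponent $2c-1$ and the exponent $3c-1$ obtained in \cite{NM}.

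\subsection{The need for randomization}
\begin{theorem}\label{thm:det}
Let $A=B=0$. Under Assumptions \ref{as:lip} and \ref{as:lyap}, the recursion \eqref{eq:sa} with suitable step sizes is $\eps$-accurate at cost at most $C\ell_\eps\kappa_\eps^2$. Under \eqref{eq:regime}, there is a dimension $n\le C\kappa_\eps^4$ in which every $\eps$-accurate deterministic algorithm has cost at least $\ell_\eps\kappa_\eps^2/C$, even if Assumption \ref{as:smooth} is also imposed.
\end{theorem}

\textbf{Derivatives do not help}: For $A=B=0$, our proofs of all three lower bounds allow a query to return the germ of $F$ at the query point. The bounds therefore also cover methods that use Jacobians.

\textbf{Connection to contractive operators}: Suppose $V$ is convex, as for a contraction in a norm, and evaluations are exact. By the subgradient inequality, the implicit step $x'=x+F(x')/(2L)$ satisfies $V(x')\le V(x)-\min\{V(x'),V(x')^c\}/(2\kappa)$. Fixed-point iteration approximates $x'$ at a geometric rate. This classical approach has exponent $1$, and it explains why our hard instances use non-convex Lyapunov functions.

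\section{Proof outlines}\label{sec:outline}
In this section $L=c=1$, evaluations are exact, and $\norm{x-x^*}$ is of order one.

\subsection{Obtaining the upper bounds}
In unit time the flow lowers $V$ by about $1/\kappa$, so the discretization must raise it by less than that. One accelerated step has root mean square error $O(h^2)$ and bias $O(h^4)$. Over the $1/h$ steps of a unit of time, the errors add up like a random walk, to $O(h^{3/2})$.

A Lipschitz $V$ pays for this error linearly, which gives $h\approx\kappa^{-2/3}$. A smooth $V$ pays only for the bias and the variance, which total $O(h^3)$, and this gives $h\approx\kappa^{-1/3}$. Halving $V$ takes about $\kappa/h$ steps.

\subsection{Obtaining the lower bounds}
\textbf{Step 1 (A hard periodic system)}: We build a system $\dot y=f(t,y)$ that updates $N$ blocks of coordinates in turn. The target of each block has size $s$ and is determined by $m$ randomly signed bumps of width $1/m$. Lipschitz continuity allows $m\approx s^{-2/3}$, and each query reveals only one bump.

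In the smooth case, $N\approx\kappa$ and $s=N^{-1/2}$, so there are $Nm\approx\kappa^{4/3}$ bumps. In the non-smooth case we shrink each block before feeding it the bumps and expand it afterwards. A Lipschitz Lyapunov function tolerates shrinking down to $s=1/N$, which gives $N^{5/3}$ bumps. Shrinking takes time $\log N$, and this is the source of the logarithmic loss.

\textbf{Step 2 (A clock)}: To make the system autonomous we need a state variable that keeps time. A rotation does not work. The system must also converge from the center of the rotation, where time stands still, so the field there would have to reveal the target. Every continuous field that points inward on a large sphere has such a rest point, so we hide it at the end of a long random path. Elsewhere, either a phase advances at a rate of order one, or a potential of the clock decreases at a rate of order one.

\textbf{Step 3 (Gluing and nesting)}: We drive the periodic system by the clock and switch the clock off near the target. The resulting field is globally stable, and it is linear both near its equilibrium and far away. We can therefore nest independent copies, which gives the factor $\log(1/\eps)$.

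\section{Conclusion and Future works}\label{sec:conc}
For Lipschitz systems with a Lyapunov function of quadratic growth and exact evaluations, the optimal dimension-free exponent of the condition number is $4/3$ with smoothness, $5/3$ without it, and $2$ without randomization. Several questions remain.
\begin{itemize}
\item We do not know the correct power of $\log\kappa_\eps$ in Theorem \ref{thm:nonsmooth}, nor the complexity in a fixed dimension.
\item Our step sizes depend on the constants of the problem. It is open whether the same rates can be attained without knowing them.
\item The look-ahead queries require a simulator of $F$. It would be useful to understand what is possible with a single trajectory of Markovian data.
\end{itemize}

\section{Appendix}
\subsection{Proof of useful lemmas}\label{app:lemmas}
In this subsection and the next we divide $F$ by $L$, so that $L=1$ and $\gamma=1/\kappa$. For $0\le t\le1$, Gr\"onwall's inequality gives
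\begin{equation}\label{eq:flow}
\norm{\phi_t(x)-\phi_t(x')}\le e^t\norm{x-x'},\qquad \norm{\phi_t(x)-x-tF(x)}\le t^2\norm{x-x^*}.
\end{equation}
The gradient bound in Assumption \ref{as:lyap} gives
\begin{equation}\label{eq:Vlip}
V(x')\le V(x)+D\norm{x-x^*}\norm{x'-x}+D\norm{x'-x}^2 .
\end{equation}

\begin{lemma}\label{lem:drift}
For $u>0$ let $\gamma_u=\gamma\min\{1,u\}^{c-1}$. Then $V(\phi_t(x))-u\le e^{-\gamma_ut}(V(x)-u)$ for all $t\ge0$.
\end{lemma}
\begin{proof}
For $v\ge0$ we have $\min\{v,v^c\}=v\min\{1,v\}^{c-1}\ge\gamma_u(v-u)$, as one checks separately for $v\le u$ and $v\ge u$. By the chain rule for generalized gradients, the locally Lipschitz function $v(t)=V(\phi_t(x))$ satisfies $v'\le-\gamma_u(v-u)$ almost everywhere.
\end{proof}

\begin{lemma}[Accumulation of local errors]\label{lem:accum}
Let $s>0$, $ks\le1$, $0\le a\le C$ and $b\ge0$. Let $X_0=x,X_1,\dots,X_k$ be an adapted process, with conditional expectations $\E_j$. Suppose that $\delta_j=X_{j+1}-\phi_s(X_j)$ satisfies
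\[
s^{-1}\norm{\E_j\delta_j}^2+\E_j\norm{\delta_j}^2\le s\big(a\norm{X_j-x^*}^2+b\big).
\]
Then $\E\norm{X_k-\phi_{ks}(x)}^2\le Cks\,(a\norm{x-x^*}^2+b)$.
\end{lemma}
\begin{proof}
Let $E_j=\E\norm{X_j-\phi_{js}(x)}^2$ and $v=\phi_s(X_j)-\phi_{(j+1)s}(x)$. We have
\[
\E_j\norm{v+\delta_j}^2\le(1+s)\norm v^2+s^{-1}\norm{\E_j\delta_j}^2+\E_j\norm{\delta_j}^2 .
\]
By \eqref{eq:flow}, this yields $E_{j+1}\le(e^{3s}+2as)E_j+s(2e^2a\norm{x-x^*}^2+b)$. Iterate from $E_0=0$.
\end{proof}

\begin{lemma}[Local error]\label{lem:local}
Suppose $hB\le1$. Put $r=\norm{x-x^*}$, $\sigma^2=A+Br^2$ and $\Delta^2=h^4r^2+h^2\sigma^2$. One accelerated step satisfies
\[
\norm{\E x^+-\phi_h(x)}\le Ch^2\Delta,\qquad \E\norm{x^+-\phi_h(x)}^2\le C\Delta^2 .
\]
\end{lemma}
\begin{proof}
Let $\E'$ denote expectation given that the correction is made. This conditioning does not change the law of $(\eta,\hat x)$. Given $\eta$, the inner SA steps have size $s=\eta h^3$. By \eqref{eq:flow}, they satisfy the hypothesis of Lemma \ref{lem:accum} with $a=2s^2+sB$ and $b=sA$. Using \eqref{eq:flow} also for $\hat x$, we obtain
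\begin{equation}\label{eq:look}
\E\norm{\hat x-\phi_{\eta h}(x)}^2\le\Delta^2,\qquad
\E'\norm{\check x-\phi_{\eta h}(x)}^2\le Ch(h^6r^2+h^3\sigma^2)\le Ch^2\Delta^2 .
\end{equation}

The correction has $M$ terms and is made with probability $1/M$, so $\E x^+=x+h\,\E'F(\check x)$. Since $\eta$ is uniform, $\phi_h(x)=x+h\,\E'F(\phi_{\eta h}(x))$. The bound on the bias follows from \eqref{eq:look}.

By \eqref{eq:look}, the noise of a query at $\hat x$ or $\check x$ has second moment at most $A+CB(r^2+h^2\sigma^2)\le C\sigma^2$. Before the correction, the error of the step is
\[
[x+hF(x)-\phi_h(x)]+h[F(\hat x)-F(x)]+hw,
\]
and each of the three terms has second moment at most $C\Delta^2$. The noises in the correction are martingale differences. Hence the correction contributes at most
\[
\frac{Ch^2}{M}\big(M^2\,\E'\norm{\check x-\hat x}^2+M\sigma^2\big)\le C\big(h^2M\Delta^2+h^2\sigma^2\big)\le C\Delta^2.\qedhere
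\]
\end{proof}

\subsection{Proof of the upper bounds}
\begin{prop}\label{prop:block}
There is $C_1=C_1(D)\ge1$ with the following property. Let $u>0$, and suppose that $\mathcal E=h^3+h(B+A/u)\le1$. After $1/h$ accelerated steps from $x$,
\[
\E V(x_{1/h})-u\le e^{-\gamma_u}(V(x)-u)+C_1\mathcal E^{p/2}(V(x)+u).
\]
\end{prop}
\begin{proof}
Note that $\Delta^2=h\big((h^3+hB)r^2+hA\big)\le Dh\mathcal E(V(x)+u)$.

Let $p=1$. By Lemma \ref{lem:local}, Lemma \ref{lem:accum} applies with $s=h$, $a=C(h^3+hB)$ and $b=ChA$. It gives $\E\norm{x_{1/h}-\phi_1(x)}^2\le C\mathcal E(V(x)+u)$. The claim follows from \eqref{eq:Vlip} at the point $\phi_1(x)$ and Lemma \ref{lem:drift}.

Let $p=2$. Assumption \ref{as:smooth} at the point $\phi_h(x)$ and Lemma \ref{lem:local} give
\[
\E V(x^+)\le V(\phi_h(x))+Crh^2\Delta+C\Delta^2\le V(\phi_h(x))+C\Delta^2 .
\]
By Lemma \ref{lem:drift}, the numbers $v_k=\E V(x_k)$ therefore satisfy
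\begin{equation}\label{eq:onestep}
v_{k+1}-u\le e^{-\gamma_uh}(v_k-u)+Ch\mathcal E(v_k+u).
\end{equation}
In particular $\max\{v_{k+1},u\}\le(1+Ch)\max\{v_k,u\}$, so $v_k+u\le C(v_0+u)$ for $k\le1/h$. Substitute this in \eqref{eq:onestep} and iterate.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:smooth}(a) and \ref{thm:nonsmooth}(a)]
Consider phase $j$. Put $u=u_j$, so that $\gamma_u=1/\kappa_j$, and let $\lambda=1-e^{-\gamma_u}\ge\gamma_u/2$. By \eqref{eq:step}, $C_1\mathcal E^{p/2}\le\lambda/4$. If $v$ and $v'$ are the values of $\E V$ before and after $1/h_j$ steps, Proposition \ref{prop:block} gives
\[
v'-2u\le(1-3\lambda/4)(v-2u).
\]
Since $(1-3\lambda/4)^{\lceil4\kappa_j\rceil}\le e^{-3/2}<1/4$, a phase that starts with $\E V\le6u_j$ ends with $\E V\le3u_j=6u_{j+1}$. As $V(0)\le u_0$, induction shows that the output has mean square error at most $\eps$.

The expected number of queries in phase $j$ is at most
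\[
C\Big(\kappa_j^{1+2/(3p)}+(B+A/u_j)\kappa_j^{1+2/p}\Big).
\]
There are at most $C\log(1/\eps)$ phases, and the last has $u_j\ge\eps/(6D)$. For $c=1$, the terms not involving $A$ are constant in $j$. All other terms grow geometrically once $u_j\le1$. The sum is therefore at most $CS_p$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:det}]
By \eqref{eq:flow} and \eqref{eq:Vlip}, $V(x+hF(x))\le V(\phi_h(x))+Ch^2V(x)$. This gives \eqref{eq:onestep} with $\mathcal E=h$. The same phases with $1/h_j=\lceil C\kappa_j\rceil$ cost at most $C\kappa_j^2$ queries each.
\end{proof}

\subsection{The hard periodic systems}\label{app:periodic}
In Subsections \ref{app:periodic}--\ref{app:cell}, all constants are absolute. In particular, ``bounded'' and ``Lipschitz'' mean so with an absolute constant. Fix $r_*=2^{-15}$, $c_1=r_*^2/2048$, and a smooth function $\beta\ge0$ with compact support in $(0,1)$ and integral $1$.

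For $T\ge1$, a \emph{$T$-system of order $p$} is a triple $(f,W,y^*)$ with $\norm{y^*}\le2$ and the following properties on the set $\{t\in\R,\ \norm y\le40\}$.
\begin{itemize}
\item The field $f(t,y)$ is bounded and Lipschitz.
\item The function $W(t,y)$ is $C^1$, bounded, and has bounded gradient. If $p=2$, its gradient is Lipschitz.
\item Whenever $\norm{y-y^*}\ge r_*/2$,
\begin{equation}\label{eq:W}
\partial_tW+\ip{\nabla_yW}f\le-\frac{c_1}T,\qquad
\ip{\nabla_yW}{y-y^*}\ge c_1,\qquad
\ip{\nabla_yW}y\ge0\ \text{ if }\norm y\ge20 .
\end{equation}
\end{itemize}

\textbf{The target.} Let $N$ be a large integer and let $m\ge2^{27}$. Put
\[
\rho=N^{-1/2},\qquad s=N^{-1/p},\qquad H=\log(\rho/s),\qquad T=N(2H+4).
\]
Thus $H=0$ if $p=2$, and $\rho e^H\le1$ in both cases. Write $y=(y_1,\dots,y_N)$ with $y_i\in\R^m$. The hidden data are unit vectors $\xi_{ij}\in\{\pm m^{-1/2}\}^m$, for $i\le N$ and $j\le m$. They define the target
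\[
y_i^*=\frac{\rho}{\sqrt m}\sum_{j=1}^m\xi_{ij}.
\]
Call the array $\xi$ \emph{good} if all coordinates of all partial sums $\sum_{j\le k}\xi_{ij}$ lie in $[-2,2]$. In that case $\norm{y_i^*}\le2\rho$ and $\norm{y^*}\le2$.

\textbf{The field.} Divide $[0,T]$ into $N$ equal slots. The functions $\varsigma_i,a_i,g_i$ defined next vanish outside slot $i$ and are extended with period $T$.

The smooth function $\varsigma_i$ rises from $0$ to $H$ in time $H+1$, equals $H$ on an interval $[t_i,t_i+2]$, and returns to $0$ in time $H+1$. We choose it so that $|\varsigma_i'|\le1$ and $|\varsigma_i''|\le C$. Let $a_i(t)=(\log2)\beta(t-t_i)$. The input $g_i$ takes one of two forms:
\begin{align*}
\text{rough:}\quad&g_i(t)=\frac{s\sqrt m}2\sum_{j=1}^m\xi_{ij}\,\beta\big(m(t-t_i-1)-j+1\big),\qquad\text{where }m\le s^{-2/3};\\
\text{averaged:}\quad&g_i(t)=\frac{s\sqrt m}2\Big(\frac1m\sum_{j=1}^m\xi_{ij}\Big)\beta(t-t_i-1).
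\end{align*}
With $\Pi$ the projection onto the ball of radius $2\rho$ about the origin of $\R^m$, set
\[
f_i(t,y)=-(\varsigma_i'(t)+a_i(t))\,y_i+g_i(t)-4(y_i-\Pi y_i).
\]

The rough field is evaluated exactly. An evaluation of the averaged field replaces the average over $j$ by a single $\xi_{ij}$, with a fresh uniform index $j$. This is unbiased and has variance at most $Cs^2m$. In either form, \emph{one evaluation involves at most one vector $\xi_{ij}$}. For the rough field the same is true of the germ at a point.

\begin{lemma}\label{lem:periodic}
If $N$ exceeds an absolute constant and $\xi$ is good, there is a function $W$ such that $(f,W,y^*)$ is a $T$-system of order $p$.
\end{lemma}
\begin{proof}
In both forms $g_i$ and $g_i'$ are bounded; for the rough form this uses $sm^{3/2}\le1$. Only one slot is active at any time, so $f$ is bounded and Lipschitz.

\emph{A periodic solution.} Over one slot, $e^H\int g_i=y_i^*/2$. Hence the equation $\dot{\tilde y}_i=-a_i\tilde y_i+e^Hg_i$ has a periodic solution that equals $y_i^*$ outside $[t_i,t_i+2]$. It decreases to $y_i^*/2$ on the first half of this interval and returns to $y_i^*$ on the second half. Since $\xi$ is good, $\norm{\tilde y_i}\le2\rho$ throughout. It follows that $\bar y_i=e^{-\varsigma_i}\tilde y_i$ solves $\dot y=f(t,y)$, with $\norm{\bar y_i}\le2\rho$ and $\norm{\bar y(t)-y^*}\le4\rho$.

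\emph{The function $W$.} Let $\delta_i=y_i-\bar y_i(t)$, and put
\[
\mathcal H(v)=\int_0^v\min\{v',\rho\}\,dv',\qquad
\omega_i(t)=\exp\int_0^t\Big(a_i-\frac{\log2}T\Big)\in[1/2,2].
\]
Define
\[
W(t,y)=\sum_i\omega_i\,\mathcal H\big(e^{\varsigma_i}\norm{\delta_i}\big)+\sum_i\big(\norm{\delta_i}-8\rho\big)_+^2 .
\]
This function is $C^1$, and it is convex in $y$. By treating the cases $\norm{\delta_i}\le16\rho$ and $\norm{\delta_i}>16\rho$ separately, we get
\begin{equation}\label{eq:Wlow}
W(t,y)\ge\norm{y-\bar y(t)}^2/64 .
\end{equation}
For large $N$, this gives $W\ge2c_1$ whenever $\norm{y-y^*}\ge r_*/2$.

\emph{The inequalities \eqref{eq:W}.} Along solutions, $\dot\delta_i=-(\varsigma_i'+a_i)\delta_i-4(y_i-\Pi y_i)$. Since $\norm{\bar y_i}\le2\rho$,
\[
\ip{y_i-\Pi y_i}{\delta_i}\ge\max\big\{0,\ \norm{\delta_i}^2-4\rho\norm{\delta_i}\big\}.
\]
Thus $v_i=e^{\varsigma_i}\norm{\delta_i}$ satisfies $\dot v_i\le-a_iv_i$. Because $v\mathcal H'(v)\ge\mathcal H(v)$, each term of the first sum in $W$ decays at exponential rate at least $(\log2)/T$. If $\norm{\delta_i}\ge8\rho$, then $\frac d{dt}\norm{\delta_i}\le-\norm{\delta_i}$, so the terms of the second sum decay at rate at least $2$. This proves the first inequality in \eqref{eq:W}.

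Next, $W(t,y^*)\le8\rho^2e^H\le8\rho\le c_1$ for large $N$. By convexity, $\ip{\nabla_yW}{y-y^*}\ge W(t,y)-W(t,y^*)\ge c_1$. Finally, $W(t,0)\le\sum_i\norm{\tilde y_i}^2\le4$, whereas \eqref{eq:Wlow} gives $W(t,y)\ge18^2/64>4$ for $\norm y\ge20$. Convexity gives the third inequality.

\emph{Regularity.} We have $\mathcal H(v_i)\le\norm{\delta_i}$ for the active block and $\mathcal H(v_i)\le\norm{\delta_i}^2/2$ for the others, so $W$ is bounded. The $y_i$-gradient of the first sum has norm at most $2$ for the active block and at most $2\rho$ for the others, so $\nabla_yW$ is bounded. The derivative $\partial_tW$ is bounded because $\omega_i'$, $\rho e^{\varsigma_i}\varsigma_i'$ and $\dot{\bar y}$ are bounded.

If $p=2$, then $\varsigma_i=0$, and both $\bar y$ and $\dot{\bar y}$ are bounded and Lipschitz. As a function of $(t,\delta)$, $W$ has second derivatives (almost everywhere) of norm at most $C\norm\delta^2$ in $(t,t)$, $C\norm\delta$ in $(t,\delta)$, and $C$ in $(\delta,\delta)$. Hence its gradient is Lipschitz.
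\end{proof}

\begin{lemma}\label{lem:guess}
Let $\xi$ be uniform on the good arrays. A procedure reads at most $Nm/4$ of the vectors $\xi_{ij}$ adaptively and names at most $Nm/4$ points. The probability that one of these points is within distance $r_*$ of $y^*$ is at most $1/20$.
\end{lemma}
\begin{proof}
First let $\xi$ be uniform on all arrays. Condition on the procedure's randomness and on what it reads, and fix a named point $y$. At least $N/2$ blocks have at least $m/2$ unread vectors. So at least $Nm/2$ coordinates of $y^*$ equal a constant plus $\rho/m$ times a sum of at least $m/2$ uniform signs, and these coordinates are independent.

If $\norm{y-y^*}\le r_*$, then fewer than $Nm/4$ coordinates have error greater than $2r_*\rho/\sqrt m$. Hence at least $Nm/4$ of the sums lie in prescribed intervals of length $4r_*\sqrt m$. A sum of $k$ signs takes each value with probability at most $k^{-1/2}$. Each of these events therefore has probability at most $(2r_*\sqrt m+1)\sqrt{2/m}\le2^{-12}$. A union bound over sets of coordinates gives
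\[
\mathbb P(\norm{y-y^*}\le r_*)\le2^{Nm}2^{-3Nm}=4^{-Nm}.
\]
By Kolmogorov's maximal inequality, applied to each coordinate, $\xi$ is good with probability at least $(3/4)^{Nm}$. The probability in the statement is thus at most $\frac{Nm}43^{-Nm}\le1/20$.
\end{proof}

\subsection{The clock}
A \emph{clock} consists of a smooth field $G$ on $\R^{n_0}$, a smooth potential $U$, smooth functions $\chi,\mu$ with values in $[0,1]$, and a smooth phase $\theta$ defined on a neighborhood of $\supp\chi$.

\begin{lemma}\label{lem:clock}
There is $c_2>0$ such that, for every integer $Q\ge1$, there is a finite family of clocks in a dimension $n_0\le CQ^2$ with the following properties.
\begin{enumerate}
\item[(a)] The functions $G(z)+z$, $U(z)-\frac12\norm z^2$, $\chi$ and $\mu$ vanish for $\norm z\ge4$. These functions and $\nabla\theta$ are bounded, as are their first two derivatives.
\item[(b)] $\ip{\nabla U}G\le0$ everywhere, and at each $z$ at least one of the following holds:

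(i) $\ip{\nabla U}G\le-c_2$; \quad (ii) $\chi=1$ near $z$ and $\ip{\nabla\theta}G\ge1/2$; \quad (iii) $\mu=1$.
\item[(c)] Let the clock be uniformly random. An algorithm that adaptively queries the germs of $G,\chi,\mu,\theta$ at $Q$ points hits $\supp\mu$ with probability at most $1/20$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The path.} Let $E=3Q+8$ and $P=320Q$. Take an orthonormal basis consisting of $e_0$ and vectors $e_{i,k}$, for $4\le i\le E+2$ and $1\le k\le P$. The family is indexed by labels $\pi_i\in\{1,\dots,P\}$. Put $b_i=e_0$ for $i\le3$ and $b_i=e_{i,\pi_i}$ for $i\ge4$.

Let $\psi(t)=\exp(-1/(4-t^2))$ for $|t|<2$, and $\psi=0$ elsewhere. Fix a smooth $\varrho$ with $\varrho(t)=t$ for $t\le2$, $\varrho'>0$ for $t<6$, and $\varrho=3$ for $t\ge6$. For $-3\le t\le E$, define
\[
\Gamma(t)=\varrho(t)\,\frac{\sum_{i}\psi(t-i)b_i}{\norm{\sum_{i}\psi(t-i)b_i}} .
\]
Then $\Gamma(t)=te_0$ for $t\le2$, and $\ip\Gamma{\Gamma'}=\varrho\varrho'$.

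The curve is injective and $\Gamma'\ne0$. For $t<6$ this follows from $\varrho'>0$. For $t\ge6$ it holds because the ratio of two consecutive nonzero coordinates has positive derivative, since $(\log\psi)''<0$.

If $t\ge5$ and $t-t'\ge4$, then $\Gamma(t)\perp\Gamma(t')$. Up to isometry the curve does not depend on the labels, and for $t\ge6$ the shift $t\mapsto t+1$ acts by an isometry. Compactness therefore gives, with absolute constants,
\[
\norm{\Gamma'}\ge1/C,\qquad \norm{\Gamma(t)-\Gamma(t')}\ge\min\{1,|t-t'|\}/C,
\]
together with bounds on the derivatives of $\Gamma$ of each fixed order.

\emph{The tube.} For a small absolute constant $\delta_0\le1/2$, let $\mathcal T$ be the set of points $z=\Gamma(\tau)+\nu$ with $-3<\tau<E$, $\nu\perp\Gamma'(\tau)$ and $\norm\nu<\delta_0$. This representation is unique. Indeed, two possible values of $\tau$ differ by at most $C\delta_0$, and $t\mapsto\norm{z-\Gamma(t)}^2$ is strictly convex between them. By the implicit function theorem, $\mathcal T$ is open and
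\[
\nabla\tau=\frac{\Gamma'(\tau)}{\norm{\Gamma'(\tau)}^2-\ip\nu{\Gamma''(\tau)}},\qquad \nabla\norm\nu^2=2\nu .
\]
These formulas bound the derivatives of $\tau$ and $\norm\nu^2$ of each fixed order, independently of the dimension. Put $X=\Gamma'(\tau)$ and $\delta=\norm\nu/\delta_0$. Then $\delta$ is constant along $X$, and $\ip{\nabla\tau}X\in[2/3,2]$ when $\delta_0$ is small.

\emph{The field.} Fix the following smooth profiles. Their shapes near the end $E$ are translates of fixed functions.
\begin{itemize}
\item $\Psi$ is nonincreasing, equals $1$ on $[0,0.1]$ and $0$ on $[0.7,1]$. It has $\Psi'<0$ on $[0.2,0.6]$, $\Psi(0.3)\ge1/2$ and $\Psi(0.5)\le1/8$.
\item $\Omega$ takes values in $[-1,1]$. It equals $1$ on $[0,0.2]$, $-1$ on $[0.6,0.7]$, and $0$ on $[0.3,0.5]\cup[0.8,1]$. It is nonnegative on $[0,0.3]$ and nonpositive on $[0.5,1]$.
\item $d\ge0$ is supported in $[-2,E-1]$, has $d'(t)\ge t+1$ on $[-2,2]$, and equals $d_0+2\varrho^2$ on $[1,E-2]$. Here $d_0$ is a large constant.
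\item $\iota$ takes values in $[0,1]$, is supported in $[1,E-2]$, and equals $1$ on $[2,E-3]$.
\end{itemize}
With the terms involving $\tau$ and $\delta$ taken to be zero outside $\mathcal T$, define
\[
U=\tfrac12\norm z^2-d(\tau)\Psi(\delta),\qquad G=-\nabla U+\iota(\tau)\Omega(\delta)X,\qquad \chi=\iota(\tau)|\Omega(\delta)| .
\]
Let $\theta=\tau$ where $\delta<0.4$, and $\theta=-\tau$ where $\delta>0.4$. Let $\mu$ be a product of cutoffs in $\tau$ and $\delta$ that equals $1$ on $\{E-3\le\tau\le E-1,\ \delta\le0.7\}$ and is supported in $\{E-4\le\tau\le E-\frac12,\ \delta\le0.8\}$. Property (a) holds by construction. The potential $U$ has a groove along $\Gamma$, and $G$ moves forward along its floor and backward along its rim.

\emph{Proof of (b).} On the support of $\iota$,
\[
\ip{\nabla U}X=\varrho\varrho'\,\big(1-4\Psi\ip{\nabla\tau}X\big).
\]
This is nonpositive for $\delta\le0.3$ and nonnegative for $\delta\ge0.5$. Hence $\ip{\nabla U}G\le-\norm{\nabla U}^2$ everywhere. It remains to consider five regions.
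\begin{enumerate}
\item Outside $\{-2\le\tau\le E-1,\ \delta<0.7\}$, we have $\nabla U=z$ and $\norm z\ge0.7\delta_0$. So (i) holds.
\item For $-2\le\tau\le2$ the tube is straight, and the component of $\nabla U$ along $\nu$ is at least $\norm\nu$. If $\delta\le0.1$, the component along $e_0$ is $\tau-d'(\tau)\le-1$. So (i) holds.
\item For $E-3\le\tau\le E-1$ and $\delta<0.7$, (iii) holds.
\item For $2<\tau<E-3$ and $0.2\le\delta\le0.6$, the component of $\nabla U$ along $\nu$ is at least $d_0|\Psi'|/\delta_0-4$. This is at least $1$ when $d_0$ is large, so (i) holds.
\item For $2<\tau<E-3$ and $\delta\in[0,0.2)\cup(0.6,0.7)$, we have $\chi=1$ nearby and $\ip{\nabla\theta}G\ge2/3-C\norm{\nabla U}$. So (i) or (ii) holds.
\end{enumerate}

\emph{Proof of (c).} Modify the answers as follows. The $k$-th query $z$ receives the true answer if $z\in\mathcal T$ and $\tau(z)\le3k+3$. Otherwise it receives $G=-z$ and $\chi=\mu=0$, which is the true answer outside $\mathcal T$. The $k$-th modified answer depends only on the labels $\pi_i$ with $i\le3k+5$. Hence the $k$-th query is independent of the labels with $i\ge3k+3$.

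Suppose this query lies in $\mathcal T$ and has $\tau>3k+3$. Let $i\ge3k+3$ be an integer nearest to $\tau$. The vector $\Gamma(\tau)$ has norm $3$ and at most four nonzero coordinates, the largest of which is along $b_i$. So $\ip z{b_i}\ge3/2-\delta_0\ge1$. Since $\norm z\le4$, at most $16$ coordinates of $z$ are this large. The event therefore has probability at most $16/P$.

With probability at least $1-16Q/P=19/20$, none of these events occurs. In that case the modified and true runs coincide, and no query lies in $\supp\mu$, where $\tau\ge3Q+4$.
\end{proof}

\subsection{From a periodic system to a stable autonomous system}\label{app:cell}
Write $x=(z,y)$. For absolute constants $K,\Lambda\ge1$ chosen below, put $\mathsf Kx=(z,Ky)$ and $q(x)=\frac12\norm z^2+\Lambda\norm y^2$.

\begin{lemma}\label{lem:cell}
There is $\vartheta\in(0,1/4)$ such that every clock and every $T$-system of order $p$ yield a \emph{cell} $(F,V,x^*)$, with $\norm{x^*}\le1/2$, that has the following properties.
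\begin{enumerate}
\item[(a)] For $\norm x\ge1$, $F=-\mathsf Kx$ and $V=q(x)$. On the \emph{core} $\{\norm{x-x^*}\le2\vartheta\}$, $F=-\mathsf K(x-x^*)$ and $V=q(x-x^*)$.
\item[(b)] $F$ is Lipschitz and $V$ is $C^1$. If $p=2$, then $\nabla V$ is Lipschitz.
\item[(c)] On the \emph{shell}, which is the unit ball minus the core,
\[
1/C\le V\le C,\qquad \norm{\nabla V}\le C,\qquad \ip{\nabla V}F\le-1/(CT).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We construct the cell at a larger scale and rescale at the end. Let $r=\norm{y-y^*}$, and fix the following smooth functions. All cutoffs take values in $[0,1]$.
\begin{itemize}
\item $\zeta(y)=\zeta_1(r)\zeta_2(\norm y)$. Here $\zeta_1$ is $0$ on $[0,r_*/4]$ and $1$ on $[r_*/2,\infty)$, while $\zeta_2$ is $1$ on $[0,30]$ and $0$ on $[31,\infty)$.
\item $Y(y)=\zeta_3(r)(y-y^*)+\zeta_4(\norm y)\,y$. Here $\zeta_3$ is $1$ on $[0,3r_*/4]$ and $0$ on $[r_*,\infty)$, while $\zeta_4$ is $0$ on $[0,20]$ and $1$ on $[21,\infty)$.
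\item $\Phi(r)$ is nondecreasing, equals $r^2$ on $[0,r_*/2]\cup[25,\infty)$, and is constant on $[3r_*/4,23]$.
\end{itemize}
Put $\lambda=\chi\ip{\nabla\theta}G$ and $\bar W(z,y)=\chi W(\theta(z),y)+(1-\chi)W(0,y)$. For a small constant $c_3>0$, define
\begin{align}
F_0&=\Big(-z+\zeta\,(G(z)+z),\ \ \zeta\lambda f(\theta(z),y)-KY-K\zeta\mu\,(y-y^*)\Big),\label{eq:F0}\\
V_0&=\Lambda\Phi(r)+\tfrac12\norm z^2+Z,\qquad Z=\zeta\,\big(U-\tfrac12\norm z^2+c_3\bar W\big).\notag
\end{align}
We choose $c_3$ first, then $K$, then $\Lambda$. Dots denote derivatives along $F_0$.

For $r\in[r_*/4,3r_*/4]\cup[23,\infty)$, we have $\ip Y{y-y^*}\ge r^2/2$. Since $\zeta\lambda f$ is bounded, a large $K$ gives, on this range,
\begin{equation}\label{eq:rdot}
r\dot r\le Cr-Kr^2/2\le-r^2 .
\end{equation}

\emph{Case 1: $r_*/2<r<25$.} Here $\zeta=1$, so
\[
\dot V_0=\Lambda\Phi'(r)\dot r+\ip{\nabla U}G+c_3\mathcal D-c_3K\ip{\nabla_y\bar W}{Y+\mu(y-y^*)},
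\]
where $\mathcal D$ is the derivative of $\bar W$ along $(G,\lambda f)$. We have $|\mathcal D|\le C_0$ for a constant $C_0$ independent of $c_3$, $K$ and $\Lambda$. The first term is nonpositive by \eqref{eq:rdot}. The last term is at most $-c_3Kc_1\mu$ by \eqref{eq:W}.

Take $c_3=c_2/(2C_0)$ and $K\ge(C_0+1)/c_1$, and apply Lemma \ref{lem:clock}(b).
\begin{itemize}
\item Under (i), $\dot V_0\le-c_2/2$.
\item Under (ii), $\mathcal D=\lambda(\partial_tW+\ip{\nabla_yW}f)$ with $\lambda\ge1/2$, so $\dot V_0\le-c_3c_1/(2T)$.
\item Under (iii), $\dot V_0\le-c_3$.
\end{itemize}

\emph{Case 2: $r\in[r_*/4,r_*/2]\cup[25,\infty)$.} The gradient $\nabla_zZ$ is bounded and vanishes for $\norm z\ge4$. The gradient $\nabla_yZ$ is bounded and vanishes for $\norm y\ge31$. Hence $\dot Z\le CK$. Also $\ip z{\dot z}\le C$. By \eqref{eq:rdot}, $\dot V_0\le-2\Lambda r^2+CK\le-1$ when $\Lambda$ is large. Since $Z$ is bounded, a large $\Lambda$ also gives $V_0\ge1$ for all $r\ge r_*/4$.

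\emph{Case 3: $r\le r_*/4$.} With $x^*=(0,y^*)$, we have $F_0=-\mathsf K(x-x^*)$ and $V_0=q(x-x^*)$. So $\dot V_0\le-2V_0$.

\emph{The outer boundary.} The functions $F_0+\mathsf Kx$ and $\nabla(V_0-q)$ are bounded on the whole space, and $|V_0-q|\le C(1+\norm x)$. Let $\Xi$ be a smooth radial cutoff that equals $1$ for $\norm x\le R$, equals $0$ for $\norm x\ge2R$, and has $\norm{\nabla\Xi}\le C/R$. Set
\[
F_1=-\mathsf Kx+\Xi\,(F_0+\mathsf Kx),\qquad V_1=q+\Xi\,(V_0-q).
\]
Then $F_1+\mathsf Kx$ and $\nabla(V_1-q)$ are bounded independently of $R\ge4$. For a large absolute $R$ and $\norm x\ge R$, we therefore have $V_1\ge q/2$ and
\[
\ip{\nabla V_1}{F_1}\le-2q+C(1+\norm x)\le-q .
\]
Finally let $F(x)=F_1(2Rx)/(2R)$, $V(x)=V_1(2Rx)/(2R)^2$ and $\vartheta=r_*/(16R)$, and rescale $x^*$ accordingly. Properties (a) and (c) follow from the estimates above. Property (b) follows from the formulas, Lemma \ref{lem:clock}(a), and the regularity of $f$ and $W$.
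\end{proof}

We next record what a query to a cell reveals. In the coordinates before rescaling, let
\[
\Sigma=\{\norm{y-y^*}\le r_*\}\cup\{z\in\supp\mu\}.
\]
This closed set contains the core. Define the \emph{blind field} by the same formulas as $F$, but with $\zeta_1=1$ and $\zeta_3=\mu=0$ in \eqref{eq:F0}. The blind field agrees with $F$ outside $\Sigma$. Evaluating it requires only one query to the clock and at most one query to $f$. It requires no further knowledge of $y^*$.

The value of $f$ enters $F$ linearly, with a bounded coefficient that vanishes outside the shell. A noisy evaluation of the averaged field thus gives an unbiased evaluation of $F$. Its variance is at most $Cs^2m$ on the shell and zero elsewhere.

\begin{prop}\label{prop:rand}
Let $Q=\lfloor Nm/4\rfloor$. Build a cell from a uniformly random good array and an independent, uniformly random clock with parameter $Q$. For any algorithm, the probability that one of its first $Q$ queries lies in the core is at most $1/10$.
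\end{prop}
\begin{proof}
Run the algorithm on the blind field with the same randomness. The two runs agree up to and including the first query in $\Sigma$, so it suffices to bound the probability that the blind run hits $\Sigma$. Conditionally on everything except the clock, Lemma \ref{lem:clock}(c) bounds the probability of a query with $z\in\supp\mu$ by $1/20$. Conditionally on everything except the array, Lemma \ref{lem:guess} bounds the probability of a query with $\norm{y-y^*}\le r_*$ by $1/20$.
\end{proof}

\begin{prop}\label{prop:det}
Let $T\ge2$ and $Q=\lfloor T^2\rfloor-1$. There is a dimension, at most $CQ^2$, in which every deterministic algorithm with exact evaluations misses the core of some cell during its first $Q$ queries. The cell is built from a $T$-system of order $2$.
\end{prop}
\begin{proof}
Let $y\in\R^{Q+1}$, and run the algorithm on the blind field with $f=0$. By Lemma \ref{lem:clock}(c), there is a clock for which the first $Q$ queries avoid $\supp\mu$. Choose as $y^*$ a coordinate vector at distance greater than $r_*$ from all $Q$ queried values of $y$.

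The queried phases modulo $T$, together with $0$, cut $[0,T]$ into at most $Q+1$ intervals $[t_j,t_j+l_j]$. By the Cauchy--Schwarz inequality, $S=\sum_jl_j^2\ge T^2/(Q+1)\ge1$. Define $g$ with period $T$ by
\[
g(t)=\frac1S\sum_jl_j\,\beta\Big(\frac{t-t_j}{l_j}\Big),\qquad 0\le t\le T .
\]
Then $g\ge0$ and $\int_0^Tg=1$. Both $g$ and $g'$ are bounded, because $l_j\le\sqrt S\le S$. Moreover, $g$ vanishes near every queried phase. Put
\[
f(t,y)=-g(t)(y-y^*),\qquad W(t,y)=\exp\Big(2\int_0^t(g-1/T)\Big)\norm{y-y^*}^2 .
\]
The exponential factor lies in $[e^{-2},e^2]$, and $\partial_tW+\ip{\nabla_yW}f=-2W/T$. So $(f,W,y^*)$ is a $T$-system of order $2$. Its cell gives the same answers to these $Q$ queries as the blind field with $f=0$, and none of the queries lies in $\Sigma$.
\end{proof}

\subsection{Proof of the lower bounds}
\subsubsection{Nesting the cells}
Take $J$ cells $(F^k,V^k,x^{*k})$, $0\le k<J$, with the same $T$, $p$ and dimensions. Let $R_0\le1$ and $R_k=\vartheta^kR_0$. Define centers by $o_0=0$ and $o_{k+1}=o_k+R_kx^{*k}$. Let $\mathcal B_k$ be the closed ball of radius $R_k$ about $o_k$. On $\mathcal B_k\setminus\mathcal B_{k+1}$, set
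\[
F(x)=R_kF^k\Big(\frac{x-o_k}{R_k}\Big),\qquad V(x)=R_k^2V^k\Big(\frac{x-o_k}{R_k}\Big).
\]
Use the formulas for $k=0$ also outside $\mathcal B_0$, and those for $k=J-1$ also on $\mathcal B_J$. The noise is scaled in the same way as $F$.

By Lemma \ref{lem:cell}(a), the values of $F$, $V$ and $\nabla V$ match across the boundaries. So the Lipschitz bounds of Lemma \ref{lem:cell}(b) hold globally, with constants independent of $J$. We multiply $F$ and its noise by $L/C$, which makes $F$ $L$-Lipschitz.

The equilibrium is $x^*=o_J$, and $\norm{x^*-o_k}\le2R_k/3$ for every $k$. On $\mathcal B_k\setminus\mathcal B_{k+1}$, therefore, $\norm{x-x^*}$ is comparable to $R_k$. On the same set, $V$ is comparable to $R_k^2$ and $\norm{\nabla V}\le CR_k$. Outside $\mathcal B_0$ we have $V=q(x)$, and on $\mathcal B_J$ we have $V=q(x-x^*)$. The growth conditions of Assumption \ref{as:lyap} thus hold with an absolute constant $D_0$. So does Assumption \ref{as:smooth} when $p=2$.

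The drift $\ip{\nabla V}F$ is at most $-LV/C$ outside $\mathcal B_0$. Inside $\mathcal B_0$ it is at most $-LV/(CT)$, and there $V\le CR_0^2$. Suppose each cell has noise variance at most $\sigma^2$, supported on its shell. Then, for $\kappa\ge\kappa_0$, the drift condition and Assumption \ref{as:noise} hold provided that
\[
T\le\kappa R_0^{-2(c-1)}/C,\qquad \sigma^2\le(B+A/R_0^2)/C .
\]

Let $\eps_0=\vartheta^2/10$. We use two choices of $(J,R_0)$, both of which satisfy $\eps\le R_J^2/10$.
\begin{enumerate}
\item[(I)] For any $c$, take $J=1$ and $R_0=\sqrt{10\eps}/\vartheta$. This allows $T\le\kappa_\eps/C$ and $\sigma^2=(B+A/\eps)/C$.
\item[(II)] For $c=1$, take $R_0=1$ and the largest $J$ with $\eps\le\vartheta^{2J}/10$. Then $J\ge\ell_\eps/C$. This allows $T\le\kappa/C$ and $\sigma^2=B/C$.
\end{enumerate}
We count the output of an algorithm as one additional query. Let $n_k$ be the index of the first query in $\mathcal B_k$, with $n_k=\infty$ if there is none. By Markov's inequality, an $\eps$-accurate algorithm has $\mathbb P(n_J<\infty)\ge9/10$.

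\subsubsection{Proof of Theorems \ref{thm:smooth}(b) and \ref{thm:nonsmooth}(b)}
Take the largest $N$ for which $T=N(2H+4)$ is allowed. Then $N\ge\kappa_\eps/C$ if $p=2$, and $N\ge\kappa_\eps/(C\log\kappa_\eps)$ if $p=1$.

The rough form allows $m=\lfloor N^{2/(3p)}\rfloor$ and has no noise. The averaged form allows $m=\lfloor\sigma^2N^{2/p}/C\rfloor$. We use the form with the larger $m$. For large $\kappa_0$, both $N$ and $m$ are as large as Subsection \ref{app:periodic} requires, and
\[
Q=\lfloor Nm/4\rfloor\ge\big(N^{1+2/(3p)}+\sigma^2N^{1+2/p}\big)/C .
\]
The dimension is $Nm+n_0\le CQ^2\le CS_p^2$.

Draw the $J$ cells independently, each as in Proposition \ref{prop:rand}. The answers before query $n_k$ do not involve the cells $k,k+1,\dots$. Condition on the cells $0,\dots,k-1$ and on the history up to the choice of query $n_k$. From that query until the first query in $\mathcal B_{k+1}$, the run can be simulated by an algorithm that queries cell $k$ alone. The ball $\mathcal B_{k+1}$ lies in the core of that cell. Proposition \ref{prop:rand} therefore gives
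\[
\mathbb P\big(n_k<\infty,\ n_{k+1}<n_k+Q\big)\le1/10 .
\]
Hence $\mathbb P(n_J<\infty,\ n_{k+1}-n_k\ge Q)\ge4/5$ for each $k<J$.

Summing over $k$ shows that the expected number of queries, excluding the output, is at least $4JQ/5$. This is an average over finitely many admissible instances, so the bound holds for at least one of them. For $c>1$, choice (I) gives the stated bounds. For $c=1$, take the larger of the bounds from (I) and (II). \qed

\subsubsection{Proof of the lower bound in Theorem \ref{thm:det}}
Use choice (I) if $c>1$ and choice (II) if $c=1$, with $T=\kappa_\eps/C$. We select the cells one at a time. The cells $0,\dots,k-1$ determine the run up to the choice of query $n_k$. Apply Proposition \ref{prop:det} to the continuation of this run to select cell $k$ so that $n_{k+1}\ge n_k+Q$. If $n_k=\infty$, select any of the cells provided by that proposition.

On the resulting instance, $\eps$-accuracy forces $n_J<\infty$. The algorithm therefore makes at least $JQ\ge\ell_\eps\kappa_\eps^2/C$ queries. The dimension is at most $CQ^2\le C\kappa_\eps^4$. \qed

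\end{document}
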